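\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\usepackage[capitalize,nameinlink,noabbrev]{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ones}{\mathds{1}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\Jtilde}{\widetilde{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\lv}{lv}

\title{Counting the sparsest factorizations of the square all-ones matrix \\ into any number of factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A product of $q$ doubly stochastic matrices with at most $k$ nonzeros per row can equal the scaled all-ones matrix only if the order is at most $k^q$. We count the factorizations that attain this limit, for every fixed $q\ge2$ and $k\to\infty$. With identical factors, they are given by the binary $q$th roots of the all-ones matrix, and the logarithm of their number is asymptotic to $\frac{q-1}{q+1}k^{q+1}\log k$. With differing factors, they are given by banyan networks, and the constant $\frac{q-1}{q+1}$ becomes $\binom q2$. The lower bound for roots comes from a new explicit family, the twisted de Bruijn matrices. The matching upper bound identifies the degrees of freedom of an arbitrary root with noncrossing diagonals of $(2q+2)$-gons. In decentralized averaging, the two results count the optimal static and time-varying topologies with finite-time consensus.
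\end{abstract}

\section{Introduction}
Let $\Jtilde:=\ones\ones\tran$ be the all-ones matrix of order $n$, and let $J:=\frac1n\Jtilde$. A binary matrix is \textit{$k$-regular} if all its row and column sums equal $k$. This paper concerns the solutions of
\begin{equation}\label{eq:factor}
A^{(1)}A^{(2)}\cdots A^{(q)}=\Jtilde,\qquad n=k^q,
\end{equation}
in $k$-regular binary matrices. After division by $k$, these are exactly the sparsest factorizations of $J$ into $q$ doubly stochastic matrices (\cref{prop:optimal}). Jiang, Nguyen, Uribe and Ying~\cite{jiang} sort the known sparse factorizations of $J$ according to whether the factors are identical or may differ. Each class has a few standard members. We ask how large the two classes are, and hence how much the standard constructions leave out.

For identical factors the question goes back to Hoffman~\cite{hoffman}, who asked for the binary solutions of $A^2=\Jtilde$. Knuth~\cite{knuth} identified them with central groupoids, and Mendelsohn~\cite{mendelsohn} studied the digraphs with $A^q=\Jtilde$ for general $q$. For $q=2$, there are classifications at small orders, results on local exchanges called switchings, and parametrized families~\cite{curtis,boykett,kundgen,siehler}. For $q\ge3$, attention has centered on de Bruijn matrices~\cite{delvenne}, on $g$-circulant roots~\cite{ma,wu}, and on roots of minimum rank~\cite{trefois}.

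With differing factors, the solutions of~\eqref{eq:factor} are known in parallel computing as banyan networks~\cite{goke}. They include the delta networks~\cite{patel,kruskal}. They also include the one-peer hyper-cubes~\cite{shi}, the one-peer exponential graphs~\cite{ying}, and the hyper-cuboids with equal sides~\cite{nguyen}. Hyper-cubes and hyper-cuboids are in turn the building blocks of the factorizations for arbitrary order in~\cite{takezawa,jiang}. We know of no published result that determines the growth rate of either class.

\paragraph{Contributions}
Let $R(k,q)$ be the number of binary matrices of order $k^q$ with $A^q=\Jtilde$, and let $F(k,q)$ be the number of solutions of~\eqref{eq:factor}. \Cref{thm:roots,thm:banyan} show that, for every fixed $q\ge2$ and $k\to\infty$,
\begin{align}
\log R(k,q)&=\frac{q-1}{q+1}\,k^{q+1}\log k+O(k^{q+1}\log\log k),\label{eq:R}\\
\log F(k,q)&=\binom q2 k^{q+1}\log k+O(k^{q+1}\log\log k).\label{eq:F}
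\end{align}
If $D$ is the number of all $k$-regular binary matrices of order $k^q$, these estimates give
\begin{equation}\label{eq:D}
R(k,q)=D^{1/(q+1)+o(1)},\qquad F(k,q)=D^{q/2+o(1)}.
\end{equation}
Both exponents are attained by explicit families. The upper bounds assume nothing about rank or symmetry.

The constant in~\eqref{eq:R} has a geometric origin. An edge of a general $k$-regular digraph of order $k^q$ costs about $q-1$ digits in base $k$ to describe. In the digraph of a root, each edge lies on a unique closed walk of length $q+1$. We associate the digits of the edges of this walk with diagonals of a $(2q+2)$-gon. Once a small sample of the digraph is revealed, the digits that remain unpredictable correspond to noncrossing diagonals, and there is room for only $q-1$ of them. For square roots an edge carries a single digit. The main difficulty is the interaction between digits when $q\ge3$.

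We organize the upper bounds by fingerprints and containers, in the spirit of~\cite{kleitman,balogh,saxton}, but use no theorem from those papers. \Cref{lem:periodic} adapts a set-coloring argument for line digraphs~\cite{harner}, which Alon and Feldheim~\cite{alon} applied to sliding-window processes.

\paragraph{Notation}
We write $[m]:=\{1,\dots,m\}$, and logarithms are natural. Throughout, $q\ge2$ is fixed, $n:=k^q$, $p:=q+1$, and $\ell:=\lceil\log k\rceil$. Implied constants depend only on $q$. In all estimates, $k$ is sufficiently large in terms of $q$.

\paragraph{Outline}
\Cref{sec:graphs} translates~\eqref{eq:factor} into graph language, and \cref{sec:twist} constructs the twisted de Bruijn matrices. \Cref{sec:finger} develops the tools shared by the two upper bounds. The estimates~\eqref{eq:R} and~\eqref{eq:F} are proved in \cref{sec:roots,sec:banyan}. \Cref{sec:app} gives the consequences for decentralized averaging, and \cref{sec:conclusion} lists what remains open.

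\section{Unique-walk graphs}\label{sec:graphs}
Graphs are directed and may have loops. A \textit{$j$-walk} is a sequence $(x_0,\dots,x_j)$ in which every $(x_{i-1},x_i)$ is an edge. This is its $i$th edge, and $x_i$ is its vertex at position $i$. For a vertex or set of vertices $S$, let $N_j^+(S)$ be the set of ends of $j$-walks that start in $S$, and let $N_j^-(S)$ be the set of starts of $j$-walks that end in $S$.

\begin{definition}[Unique-walk graphs]
A graph $\cG=(V,E)$ is a \emph{unique-walk graph} if $|V|\le pn$, all in-degrees and out-degrees are at most $k$, and for each $j\le q$ there is at most one $j$-walk with a given start and end.
\end{definition}

We often use the immediate consequence
\begin{equation}\label{eq:unique}
|N_1^-(y)\cap N_j^+(S)|\le|S|\qquad\text{for all } y\in V,\ S\subseteq V,\ 0\le j<q.
\end{equation}
Both classes of factorizations give unique-walk graphs.
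\begin{itemize}
\item \textit{Root graphs.} A binary matrix with $A^q=\Jtilde$ commutes with $\Jtilde$. Its row and column sums therefore have a common value, which must be $k$. Its root graph has vertex set $[n]$ and adjacency matrix $A$. Every ordered pair of vertices is joined by exactly one $q$-walk.
\item \textit{Layered graphs.} A solution of~\eqref{eq:factor} defines a graph on disjoint copies $V_0,\dots,V_q$ of $[n]$, where $A^{(t)}$ gives the edges from $V_{t-1}$ to $V_t$. Every pair in $V_0\times V_q$ is joined by exactly one $q$-walk.
\end{itemize}
In both cases shorter walks are also unique, since two of them with the same start, end and length could be extended to two such $q$-walks.

In a root graph, an edge $(u,v)$ and the $q$-walk from $v$ to $u$ form a closed $p$-walk. We regard a closed walk as a sequence with a specified start. Then, for each $i\in[p]$, every edge is the $i$th edge of exactly one closed $p$-walk. In particular, there are $nk$ closed $p$-walks.

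\section{Twisted de Bruijn factorization}\label{sec:twist}
The de Bruijn graph has vertex set $[k]^q$. Each word $x=(x_0,\dots,x_q)\in[k]^{q+1}$ gives an edge from $(x_0,\dots,x_{q-1})$ to $(x_1,\dots,x_q)$. We obtain many more roots by permuting letters while the word is shifted. To decide which letters may be permuted, we give every letter $a\in[k]$ an integer \textit{level} $\lv(a)$.

\subsection{A two-factor example}
Let $q=2$. Call $(x_0,x_1,x_2)$ a \textit{peak} if $x_1$ has a higher level than both $x_0$ and $x_2$. For each pair $(x_0,x_2)$, choose a level-preserving permutation $x_1\mapsto x_1'$ of the letters that form a peak with it. Replace the edge $(x_0,x_1)\to(x_1,x_2)$ by $(x_0,x_1)\to(x_1',x_2)$. For instance, if $k=3$ and $\lv(1)<\lv(2)=\lv(3)$, we may replace the edges $12\to21$ and $13\to31$ by $12\to31$ and $13\to21$. A single exchange of this kind is a switching in the sense of~\cite{curtis,kundgen}.

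Two consecutive edges cannot both come from peaks. As we show next, this allows all the choices to be made at once. With many levels, about one third of the words are peaks, in agreement with~\eqref{eq:R}.

\subsection{The twisted de Bruijn algorithm}
For general $q$, call position $i\in[q-1]$ \textit{active} in the word $(x_0,\dots,x_q)$ if
\begin{equation}\label{eq:active}
\max\{\lv(x_{i-1}),\lv(x_q)\}<\min_{i\le j<q}\lv(x_j).
\end{equation}
(Blocks bounded by lower entries on both sides are familiar from Cartesian trees~\cite{vuillemin}.) A \textit{twist at position $i$} is a permutation of $[k]^{q+1}$ that changes at most the letter $x_i$, preserves its level, and fixes every word in which $i$ is not active. \Cref{algo:twist} applies one twist at each position, from right to left.

\begin{algorithm}[ht]
\caption{Twisted de Bruijn factorization}\label{algo:twist}
\begin{algorithmic}[1]
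\State \textbf{Input:} $k,q\ge2$, levels on $[k]$, and a twist $\pi_i$ at each position $i\in[q-1]$.
\State \textbf{Output:} A binary matrix $A$ with rows and columns indexed by $[k]^q$.
\State Set $A\leftarrow0$ and $\phi\leftarrow\pi_1\circ\pi_2\circ\cdots\circ\pi_{q-1}$.
\For{$x=(x_0,\dots,x_q)\in[k]^{q+1}$}
\State Set $(y_0,\dots,y_q)\leftarrow\phi(x)$ and $A[(x_0,\dots,x_{q-1}),(y_1,\dots,y_q)]\leftarrow1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:twist}
For all $k,q\ge2$, the output of \cref{algo:twist} satisfies $A^q=\Jtilde$. For fixed levels, different sequences of twists give different matrices. Consequently,
\[
\log R(k,q)\ge\frac{q-1}{q+1}\,k^{q+1}\log k-O(k^{q+1}\log\log k).
\]
\end{theorem}
\begin{proof}
Since $y_q=x_q$, each vertex has $k$ out-neighbors, one for each appended letter. We follow a $q$-walk on a tape $(z_{1-q},\dots,z_q)$. Initially, cells $1-q,\dots,0$ hold the starting vertex, and cells $1,\dots,q$ hold the letters to be appended. Step $t\in[q]$ applies $\phi$ to cells $t-q,\dots,t$. The walk ends at the final content of cells $1,\dots,q$. It suffices to show that two initial tapes with the same start and end are equal, because there are $k^q$ tapes for each start and $k^q$ possible ends.

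Step $t$ consists of operations $(t,i)$ for $i=t-1,t-2,\dots,t-q+1$, in this order. Operation $(t,i)$ reads only cells with index at most $t$, and it writes only to cell $i$. It does nothing unless it is active, meaning that
\[
\max\{\lv(z_{i-1}),\lv(z_t)\}<\min_{i\le j<t}\lv(z_j).
\]
The level of a cell never changes. The two tapes agree in the nonpositive cells at the start and in the positive cells at the end, so they have the same active operations. No two active operations $(t,i)$ and $(t',i')$ satisfy
\begin{equation}\label{eq:laminar}
i<i'\le t<t',
\end{equation}
since the first would give $\lv(z_t)<\lv(z_{i'-1})$ and the second the reverse inequality.

Consider an active operation $(t,i)$ with $i\le0$. The later operations of step $t$ write to cells with index below $i$. No active operation of a later step writes to any of the cells $1,\dots,t$, because~\eqref{eq:laminar} is excluded. So these cells already have their final content when $(t,i)$ is executed, and they agree on the two tapes. By induction over the operations, the nonpositive cells agree at all times. The final tapes are therefore equal. Every operation is a bijection on tapes, so the initial tapes are equal too.

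Next, $A$ determines $\phi$. The word $\pi_{q-1}(x)$ is obtained from $x$ by copying the letter at position $q-1$ of $\phi(x)$, so $\phi$ determines $\pi_{q-1}$. Repeating the argument with $\phi\circ\pi_{q-1}^{-1}$ recovers all the twists.

To count twists, use $\ell$ levels, each with $\lfloor k/\ell\rfloor$ or $\lceil k/\ell\rceil$ letters. Let $X_i$ be the set of words in which $i$ is active. It splits into groups of at least $\lfloor k/\ell\rfloor$ words that a twist may permute freely. Since $s!\ge(s/e)^s$, there are at least $(\lfloor k/\ell\rfloor/e)^{|X_i|}$ twists at position $i$.

The letters of a random word have distinct levels with probability $1-O(1/\ell)$, and given this event their relative order is uniform. Condition~\eqref{eq:active} says that two specified letters are the lowest among $q-i+2$. Hence
\[
\frac{1}{k^{q+1}}\sum_{i=1}^{q-1}|X_i|\ge\big(1-O(1/\ell)\big)\sum_{j=3}^{q+1}\frac{2}{j(j-1)}=\frac{q-1}{q+1}-O(1/\ell),
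\]
and the bound follows.
\end{proof}

\section{Fingerprints and containers}\label{sec:finger}
We now attach a short description to an arbitrary unique-walk graph $\cG=(V,E)$. The parameters are
\begin{equation}\label{eq:param}
\mu:=\ell^{\,p2^{3q}+1},\qquad \lambda_b:=\mu^{4^{q-b}}\quad(0\le b<q).
\end{equation}
They are all $\ell^{O(1)}$, and they satisfy $\lambda_b\ge\mu^4$ and $\lambda_{b-1}=\lambda_b^4$.

\subsection{Sampling the edges}
Let $\Sigma\subseteq E$, and write $N_b^\Sigma(S)$ for the set $N_b^+(S)$ computed in the subgraph $(V,\Sigma)$. Let $(u,v)\in V\times V$ and $b\in[q-1]$. A \textit{$b$-witness} for $(u,v)$ is the union of the edge sets of
\begin{itemize}
\item a $(q-1-b)$-walk from some vertex $z$ to $u$,
\item a $b$-walk from $v$ to some vertex $y$, and
\item a $q$-walk from $z$ to $y$.
\end{itemize}
The pair $(u,v)$ is a \textit{candidate} if it belongs to $\Sigma$, or if $\Sigma$ contains no $b$-witness for it for any $b$. The candidates can be determined from $\Sigma$ alone. Every edge is a candidate, since by uniqueness of $q$-walks an edge belongs to each of its witnesses.

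The next lemma extracts two kinds of information from a small sample. Part~(i) says that a candidate has almost all its descendants in common with a few true edges. Part~(ii) says that a common descendant of two vertices is usually either predictable from the sample, or entered through one of a few in-neighbors.

\begin{lemma}\label{lem:sample}
There are a set $\Sigma\subseteq E$ and sets $L_b(v),S_b(v)\subseteq V$, for $v\in V$ and $b\in[q-1]$, with
\[
|\Sigma|\le2|E|/\ell,\qquad |L_b(v)|\le\mu\lambda_b,\qquad |S_b(v)|\le\mu\lambda_b^2,
\]
such that the following hold for all $b\in[q-1]$, where $K_b(v):=N_b^\Sigma(S_b(v))$.
\begin{enumerate}
\item[(i)] For every candidate $(u,v)$ there is a set $T$ of at most $\mu$ vertices such that all but at most $\mu k^{q-2}$ of the $q$-walks from $N^-_{q-1-b}(u)$ to $N_b^+(v)$ have their vertex at position $q-b$ in $T$.
\item[(ii)] For all $v,w\in V$, at most $2k^b/\lambda_b$ walks $(x_0,\dots,x_b)$ satisfy
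\[
x_0=v,\qquad x_b\in N_b^+(w)\setminus K_b(v),\qquad x_{b-1}\notin N_{b-1}^+(L_b(w)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{The sets $L_b(w)$.} Fix $w$ and $b$, and for $L\subseteq V$ put
\[
\Phi(L):=\sum_{y\in N_b^+(w)}\min\big\{\mu,\ |N_1^-(y)\cap N_{b-1}^+(L)|\big\}\le\mu k^b.
\]
Start from $L=\emptyset$, and add a vertex as long as one raises $\Phi$ by more than $k^b/\lambda_b$. The final set $L_b(w)$ has at most $\mu\lambda_b$ elements. Call $y\in N_b^+(w)$ \textit{saturated} if its term in $\Phi(L_b(w))$ equals $\mu$. By the stopping rule, for every $v$, at most $k^b/\lambda_b$ of the $b$-walks from $v$ end at an unsaturated $y\in N_b^+(w)$ and have their penultimate vertex outside $N_{b-1}^+(L_b(w))$.

A saturated $y$ is the end of $\mu$ walks of length $b$ from $L_b(w)$ with distinct penultimate vertices. By uniqueness, no two of them have the same vertex at the same position before $b$. So each shares an edge with at most $b^2$ of them, itself included. We can therefore select $\mu/q^2\ge\ell^{2q+1}$ or more that are pairwise edge-disjoint.

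\textit{The sample.} Put each edge in $\Sigma$ independently with probability $1/\ell$. Given $\ell^{2q+1}$ disjoint sets of at most $2q-1$ edges each, the probability that $\Sigma$ contains none of them is at most $e^{-\ell^2}$. We apply this to at most $2q|V|^2=e^{O(\ell)}$ families, and we apply Markov's inequality to $|\Sigma|$. This gives a set $\Sigma$ with $|\Sigma|\le2|E|/\ell$ and two properties:
\begin{enumerate}
\item[(a)] for all $w$ and $b$, every saturated vertex lies in $N_b^\Sigma(L_b(w))$;
\item[(b)] whenever a pair has $\ell^{2q+1}$ disjoint $b$-witnesses, $\Sigma$ contains a $b$-witness for it.
\end{enumerate}

\textit{Proof of (i).} If $(u,v)\in E$, take $T=\{v\}$. Otherwise $\Sigma$ contains no witness for $(u,v)$. By~(b), the union $H$ of a maximal family of disjoint $b$-witnesses then has at most $2q\ell^{2q+1}$ edges, and it meets every $b$-witness. Let $T$ be the set of heads of edges in $H$.

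Put $a:=q-1-b$. Consider a $q$-walk from $z\in N_a^-(u)$ to $y\in N_b^+(v)$ whose $(a+1)$st edge is not in $H$. Some $f\in H$ occupies one of the other $2q-2$ places in the corresponding witness. Fix $f$ and its place. If it lies on the walk from $z$ to $u$, or among the first $a$ edges of the $q$-walk, there are at most $k^{a-1}$ choices of $z$. If it lies on the walk from $v$ to $y$, or among the last $b$ edges of the $q$-walk, there are at most $k^{b-1}$ choices of $y$. In either case there are at most $k^{q-2}$ pairs $(z,y)$. The number of exceptional walks is thus at most $2q|H|k^{q-2}\le\mu k^{q-2}$.

\textit{Proof of (ii).} Fix $v$ and $b$, and start from $S=\emptyset$. As long as some $w$ satisfies
\[
\big|\big(N_b^+(v)\cap N_b^\Sigma(L_b(w))\big)\setminus N_b^\Sigma(S)\big|>k^b/\lambda_b,
\]
add all of $L_b(w)$ to $S$. This happens at most $\lambda_b$ times. Let $S_b(v)$ be the final set. By~(a), at most $k^b/\lambda_b$ of the walks in~(ii) end at a saturated vertex. The first step of the proof gives the same bound for the others.
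\end{proof}

\subsection{Patterns and fingerprints}
Fix sets as in \cref{lem:sample}. Let $(x_i)$ be a finite sequence of vertices, not necessarily a walk. An index interval $[s,t]$ is \textit{marked} if
\[
1\le t-s\le q-1\quad\text{and}\quad x_t\in K_{t-s}(x_s).
\]
The \textit{pattern} of the sequence is its set of marked intervals, with indices measured from its first term. All our sequences have length $O(1)$, so there are $O(1)$ patterns.

An \textit{extension} of a pair $(u,v)$ is a walk that ends at $u$, followed by a walk that starts at $v$. In a root graph, the two walks have lengths $q-2$ and $q-1$. In a layered graph, we consider only pairs in $V_{t-1}\times V_t$ for some $t\in[q]$, and the two walks have lengths $t-1$ and $q-t$.

For every vertex, record $\mu^3$ walks that end there and $\mu^3$ walks that start there, of the lengths just specified. Choose them independently and uniformly at random. For a pair $(u,v)$, joining the $i$th walk into $u$ with the $i$th walk out of $v$ gives $\mu^3$ independent uniform extensions. By Hoeffding's inequality, the observed frequency of a pattern differs from its probability by more than $1/(4\mu)$ with probability at most $2e^{-\mu/8}$. So we can fix the recorded walks in such a way that this happens for no pair and no pattern.

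Call a pattern \textit{frequent} for $(u,v)$ if its observed frequency is at least $3/(4\mu)$. Every pair has a frequent pattern. For a uniform extension of $(u,v)$ and a pattern $\omega$,
\begin{equation}\label{eq:freq}
\Pr(\omega)\ge\frac1{2\mu}\ \text{ if $\omega$ is frequent},\qquad \Pr(\omega)\le\frac1\mu\ \text{ otherwise}.
\end{equation}

\begin{definition}[Fingerprint]
The \emph{fingerprint} of a root graph or layered graph consists of $\Sigma$, the sets $S_b(v)$, and the recorded walks.
\end{definition}

We fix one fingerprint for each graph. It determines the candidates, the sets $K_b(v)$, and the frequent patterns of every pair.

In each of the next two sections, we give patterns a \textit{weight} in $\{0,\dots,q-1\}$. The \textit{container} $P_h$ is then the set of candidates that have a frequent pattern of weight $h$. The containers depend only on the fingerprint, and together they cover $E$. For an edge $e$, let $h(e)$ be the least $h$ with $e\in P_h$.

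\begin{lemma}\label{lem:count}
Let $\cF$ be the family of root graphs or the family of layered graphs. Suppose that every graph in $\cF$ satisfies
\begin{equation}\label{eq:size}
|P_h|\le\ell^{O(1)}k^{q+1+h}\qquad(0\le h<q)
\end{equation}
and $\sum_{e\in E}h(e)\le B$. Then $\log|\cF|\le B\log k+O(k^{q+1}\log\log k)$.
\end{lemma}
\begin{proof}
A fingerprint is specified by $O(k^{q+1}/\ell)+\ell^{O(1)}k^q$ vertex names, each of $O(\ell)$ bits. So there are $\exp(O(k^{q+1}))$ fingerprints. Fix one, and fix the numbers $m_h$ of edges with $h(e)=h$, for which there are $k^{O(1)}$ choices. These edges can be chosen in at most
\[
\frac{|P_h|^{m_h}}{m_h!}\le\big(\ell^{O(1)}k^h\big)^{m_h}\,\frac{(k^{q+1})^{m_h}}{m_h!}\le\big(\ell^{O(1)}k^h\big)^{m_h}\exp(k^{q+1})
\]
ways. Multiply over $h$, and use $\sum_h m_h=O(k^{q+1})$ and $\sum_h hm_h\le B$.
\end{proof}

\section{Factorization with identical factors}\label{sec:roots}
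In this section $\cG$ is a root graph. We index an extension of $(u,v)$ as $(x_{1-q},\dots,x_{q-1})$, with $x_{-1}=u$ and $x_0=v$. An index $b\in[q-1]$ is \textit{free} if
\begin{equation}\label{eq:free}
[0,b]\text{ is marked, and no interval }[s,t]\text{ with }b-q\le s<0\le t<b\text{ is marked}.
\end{equation}
The weight of a pattern is its number of free indices. These are the unpredictable digits mentioned in the introduction.

\subsection{The size of the containers}
\begin{lemma}\label{lem:rootsize}
Every root graph satisfies~\eqref{eq:size}.
\end{lemma}
\begin{proof}
Given an extension and $b\in[q-1]$, let $w_b$ be the vertex at position $q-b$ on the $q$-walk of $\cG$ from $x_{b-q}$ to $x_b$. Thus $x_b\in N_b^+(w_b)$. Call the extension \textit{typical} if
\[
x_{b-1}\in N_{b-1}^+(L_b(w_b))\quad\text{for every $b$ such that $[0,b]$ is unmarked}.
\]
Consider a uniform extension of a candidate $(u,v)$, and fix $b$. The pair $(x_{b-q},x_b)$ is uniform on $N^-_{q-1-b}(u)\times N_b^+(v)$, a set of size $k^{q-1}$. By \cref{lem:sample}(i), $w_b$ lies outside the corresponding set $T$ with probability at most $\mu/k$. Apply \cref{lem:sample}(ii) to each $w\in T$, and sum over $b$. The extension is atypical with probability at most
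\begin{equation}\label{eq:atypical}
q\Big(\frac\mu k+\frac2{\mu^3}\Big)\le\frac1{4\mu}.
\end{equation}
Now fix a pattern $\omega$ of weight $h$. By~\eqref{eq:freq} and~\eqref{eq:atypical}, every candidate for which $\omega$ is frequent has at least $k^{2q-3}/(4\mu)$ typical extensions with pattern $\omega$.

We count these extensions for all pairs together. There are $nk^{q-2}$ choices of the walk $(x_{1-q},\dots,x_{-1})$ and $n$ choices of $x_{q-1}$. For $b=q-1,\dots,1$ in turn, we then choose $x_{b-1}\in N_1^-(x_b)$. If $b$ is free, there are at most $k$ choices. Otherwise one of two cases applies.
\begin{itemize}
\item The interval $[0,b]$ is unmarked. The vertex $w_b$ is already determined, and $x_{b-1}$ lies in $N_{b-1}^+(L_b(w_b))$.
\item Some $[s,t]$ with $b-q\le s<0\le t<b$ is marked. The vertex $x_s$ is already determined, and $x_t\in N^+_{t-s}(S_{t-s}(x_s))$. Since $(x_t,\dots,x_{b-1})$ is a walk, $x_{b-1}$ lies in $N^+_{b-1-s}(S_{t-s}(x_s))$, and $b-1-s<q$.
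\end{itemize}
In both cases~\eqref{eq:unique} leaves $\ell^{O(1)}$ choices. The total is at most $\ell^{O(1)}k^{3q-2+h}$. Dividing by $k^{2q-3}/(4\mu)$ and summing over $\omega$ gives~\eqref{eq:size}.
\end{proof}

\subsection{Noncrossing diagonals}
We next compare the free indices of nearby edges. Two pairs $(t,b),(t',b')\in\mathbb Z\times[q-1]$ \textit{cross} if, possibly after exchanging them,
\begin{equation}\label{eq:cross}
t<t'\le t+b<t'+b'\le t+q.
\end{equation}
Let $(y_i)$ be a walk. Its \textit{window at $t$} is $(y_{t+1-q},\dots,y_{t+q-1})$, which is an extension of the edge $(y_{t-1},y_t)$. Suppose that $b$ is free in the window at $t$, and $b'$ is free in the window at $t'$. Then $(t,b)$ and $(t',b')$ do not cross. Indeed, $[t,t+b]$ is marked, and under~\eqref{eq:cross} it is one of the intervals that~\eqref{eq:free} forbids for $b'$ in the window at $t'$.

\begin{lemma}\label{lem:polygon}
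Let $Z\subseteq\mathbb Z\times[q-1]$ be invariant under $(t,b)\mapsto(t\pm p,b)$, and suppose that no two of its elements cross. Then $Z$ has at most $q-1$ elements per period.
\end{lemma}
\begin{proof}
Label the vertices of a regular $2p$-gon by the residues modulo $2p$. Represent $(t,b)$ by the chord from $2t$ to $2(t+b)+1$. Since $3\le2b+1\le2p-3$, this is a diagonal. It determines $b$ and the residue of $t$ modulo $p$.

Suppose that two of these diagonals meet in the interior of the polygon. Their endpoints alternate around the boundary. After exchanging the two if necessary, the cyclic order is: even end of the first, even end of the second, odd end of the first, odd end of the second. We can then choose representatives in $Z$ with
\[
2t<2t'<2(t+b)+1<2(t'+b')+1<2t+2p.
\]
This is~\eqref{eq:cross}, a contradiction.

So if $Z$ has $m$ elements per period, its diagonals cut the polygon into $m+1$ faces. Every side and every diagonal joins an even vertex to an odd one, so each face has at least four sides. Hence $4(m+1)\le2p+2m$, that is, $m\le q-1$.
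\end{proof}

\subsection{Walks with periodic patterns}
It is tempting to apply \cref{lem:polygon} to a closed $p$-walk traversed repeatedly. Such walks are too rare, however, for the patterns of their windows to be guaranteed frequent. The next lemma replaces them with a large set of walks that need not close up but still have periodic patterns.

\begin{lemma}\label{lem:periodic}
Let $\chi$ color the $r$-walks of a root graph with at most $\kappa$ colors, and let $\cB$ be a set of at least $\beta nk$ closed $p$-walks, where $\beta>0$. Then a fraction at least $c\beta^{p2^r}$ of all walks $(y_0,\dots,y_{p+r})$ have the following two properties, where $c>0$ depends only on $p$, $r$ and $\kappa$:
\begin{enumerate}
\item[(i)] for each $i\in[p]$, the edge $(y_{i-1},y_i)$ is the $i$th edge of some member of $\cB$;
\item[(ii)] $\chi(y_0,\dots,y_r)=\chi(y_p,\dots,y_{p+r})$.
\end{enumerate}
\end{lemma}
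\begin{proof}
Set $\kappa_r:=\kappa$ and $\kappa_j:=2^{\kappa_{j+1}}$ for $j<r$. Define
\[
\gamma:=\frac{\beta}{2p\kappa_0},\qquad\beta_0:=\gamma^p,\qquad\theta_j:=\frac{\beta_j}{2\kappa_{j+1}},\qquad\beta_{j+1}:=\frac{\beta_j\theta_j}2.
\]
Then $\beta_r=c\beta^{p2^r}$ for a constant $c$ as in the statement. Let $\chi_r:=\chi$. For $j=r-1,\dots,0$, let the $\chi_j$-color of a $j$-walk be the set of those $\chi_{j+1}$-colors taken by at least $\theta_jk$ of its $k$ continuations by one edge. The coloring $\chi_j$ has at most $\kappa_j$ colors.

Call a $(p+j)$-walk \textit{good} if it satisfies~(i) and $\chi_j(y_0,\dots,y_j)=\chi_j(y_p,\dots,y_{p+j})$. We show by induction that a fraction at least $\beta_j$ of the $nk^{p+j}$ walks are good.

For $j=0$, keep the members of $\cB$ whose starting vertex has the most common $\chi_0$-color. At least $2p\gamma nk$ remain. Whenever some vertex occurs at some position $i\in\{0,\dots,p-1\}$ in at least one but fewer than $\gamma k$ remaining members, delete those members. At most $p\gamma nk$ members are deleted in all, so at least $\gamma nk$ survive.

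Build a $p$-walk by taking, for each $i$, the $i$th edge of some survivor. Distinct closed $p$-walks have distinct $i$th edges. So there are at least $\gamma nk$ choices for the first edge, and at least $\gamma k$ for each later one. Both $y_0$ and $y_p$ are starting vertices of survivors, so the walk is good. This proves the case $j=0$.

For the induction step, the definition of $\chi_j$ shows that the fraction of all $(p+j)$-walks with
\[
\chi_{j+1}(y_0,\dots,y_{j+1})\notin\chi_j(y_0,\dots,y_j)
\]
is at most $\kappa_{j+1}\theta_j=\beta_j/2$. Hence a fraction at least $\beta_j/2$ are good and satisfy $\chi_{j+1}(y_0,\dots,y_{j+1})\in\chi_j(y_p,\dots,y_{p+j})$. Each of these has at least $\theta_jk$ good continuations by one edge.
\end{proof}

We can now count the roots.

\begin{theorem}[Number of binary roots]\label{thm:roots}
For every fixed $q\ge2$, the number of binary matrices of order $k^q$ with $A^q=\Jtilde$ satisfies
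\[
\log R(k,q)=\frac{q-1}{q+1}\,k^{q+1}\log k+O(k^{q+1}\log\log k).
\]
\end{theorem}
\begin{proof}
The lower bound is in \cref{thm:twist}. For the upper bound, fix a root graph. Call a closed $p$-walk \textit{heavy} if the values $h(e)$ of its $p$ edges sum to at least $q$. We claim that fewer than $nk/\ell$ closed $p$-walks are heavy.

Suppose not. Then some set $\cB$ of at least $q^{-p}nk/\ell$ heavy walks has a common sequence of $h$-values. Let $r:=3q$, and color each $r$-walk by its pattern together with the sequence of $h$-values of its edges. There are $O(1)$ colors. By \cref{lem:periodic} and~\eqref{eq:param}, a fraction $\Omega(\ell/\mu)$ of the $(p+r)$-walks satisfy~(i) and~(ii).

In a uniform random walk, the window at $t$, conditioned on the edge $(y_{t-1},y_t)$, is a uniform extension of that edge. By~\eqref{eq:freq}, only a fraction $O(1/\mu)$ of the $(p+r)$-walks have a window whose pattern is not frequent for its edge. For large $k$, some walk $(y_0,\dots,y_{p+r})$ therefore satisfies~(i) and~(ii) and has a frequent pattern in every window.

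For this walk, put $h_t:=h(y_{t-1},y_t)$. By~(i) and~(ii), the sequence $(h_t)$ has period $p$, and any $p$ consecutive terms sum to at least $q$. For the $2p$ values $t=q-1,\dots,3q$, let $Z_t$ be the set of free indices of the window at $t$. Its pattern is frequent, so $|Z_t|\ge h_t$. By~(ii), $Z_t=Z_{t+p}$ for $q-1\le t\le2q-1$.

Extend $(Z_t)$ periodically to all integers, and let $Z:=\{(t,b):b\in Z_t\}$. A crossing in $Z$ would have $0<t'-t<p$, so it could be shifted into the range $q-1\le t<t'\le3q$. There it is excluded by the observation after~\eqref{eq:cross}. Thus $Z$ has no crossing and has at least $q$ elements per period. This contradicts \cref{lem:polygon} and proves the claim.

Every edge occurs once in each of the $p$ places of the closed $p$-walks. Summing over these walks gives
\[
p\sum_{e\in E}h(e)\le(q-1)nk+pq\,\frac{nk}{\ell}.
\]
By \cref{lem:rootsize}, we may apply \cref{lem:count} with $B=\big(\frac{q-1}{q+1}+\frac q\ell\big)k^{q+1}$, and the theorem follows.
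\end{proof}

\section{Factorization with differing factors}\label{sec:banyan}
A layered graph has no closed walks, and the constraint takes a different form: each pair of factors competes for one digit. We first count a classical family, and then show that the whole class has the same exponent.

\subsection{Delta networks}
The following construction is that of delta networks~\cite{patel,kruskal}. Identify every layer with $[k]^q$. For each $t\in[q]$ and each word $(w_1,\dots,w_t)\in[k]^t$, choose a $k$-to-one map from the words of $V_{t-1}$ with prefix $(w_1,\dots,w_{t-1})$ onto the words of $V_t$ with prefix $(w_1,\dots,w_t)$. Join every word to its image under each map defined on it.

All the factors are then $k$-regular. A walk to $y\in V_q$ must use the map indexed by $(y_1,\dots,y_t)$ at step $t$, and from every start these maps lead to $y$. Hence~\eqref{eq:factor} holds.

With $m:=k^{q-t+1}$, each of the $k^t$ maps can be chosen in $m!/(k!)^{m/k}\ge(k^{q-t}/e)^m$ ways. So there are at least $(k^{q-t}/e)^{k^{q+1}}$ choices of $A^{(t)}$, and
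\begin{equation}\label{eq:delta}
\log F(k,q)\ge\binom q2k^{q+1}\log k-qk^{q+1}.
\end{equation}

\subsection{The upper bound}
Let $\cG$ be a layered graph. An extension is now a sequence $(x_0,\dots,x_q)$ with $x_i\in V_i$. Given its pattern and $s\in[q]$, let $\rho(s)$ be the largest $j$ such that $[s,j]$ is marked, with $\rho(s):=s$ if there is none. Set $\rho(0):=q$. For $t\in[q]$, let $\sigma(t)$ be the largest $s<t$ with $\rho(s)\ge t$. For a pair in $V_{t-1}\times V_t$, the weight of the pattern is
\[
\nu_t:=\big(\rho(t)-t\big)+\big(t-1-\sigma(t)\big)\in\{0,\dots,q-1\}.
\]
The sum of the first terms over $t\in[q]$ counts the pairs $1\le i<j\le q$ with $\rho(i)\ge j$. The sum of the second terms is at most the number of such pairs with $\rho(i)<j$. Hence every pattern satisfies
\begin{equation}\label{eq:tournament}
\nu_1+\cdots+\nu_q\le\binom q2.
\end{equation}

\begin{lemma}\label{lem:layersize}
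Every layered graph satisfies~\eqref{eq:size}.
\end{lemma}
\begin{proof}
Fix $t\in[q]$, put $b:=q-t$, and write $L_j(U):=\bigcup_{w\in U}L_j(w)$. Given an extension of a pair in $V_{t-1}\times V_t$, let $w^*$ be the vertex of $V_t$ on the walk of $\cG$ from $x_0$ to $x_q$. Define $U_b:=\{w^*\}$ and $U_{j-1}:=L_j(U_j)$ for $j=b,\dots,1$. These sets have size $\ell^{O(1)}$ and depend only on $(x_0,x_q)$. Call the extension \textit{typical} if
\begin{equation}\label{eq:typical}
x_{t+j}\in N_j^+(U_j)\qquad\text{for }\rho(t)-t\le j\le b.
\end{equation}
The condition for $j=b$ always holds. In particular, all extensions are typical if $t=q$.

Let $t<q$, and consider a uniform extension of a candidate $(u,v)$. Let $T_b$ be the set given by \cref{lem:sample}(i), and put $T_{j-1}:=L_j(T_j)$. We have $|T_b|\le\lambda_b/\mu^3$. Descending induction gives $|T_j|\le\lambda_j/\mu^3$ for all $j$, because $\lambda_j^2/\mu^2\le\lambda_{j-1}/\mu^3$. Except with probability $\mu/k$, we have $w^*\in T_b$, and then $U_j\subseteq T_j$ for all $j$.

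Suppose that $w^*\in T_b$ and the extension is atypical. Then for some $j>\rho(t)-t$, condition~\eqref{eq:typical} holds at $j$ and fails at $j-1$. The interval $[t,t+j]$ is unmarked, so some $w\in T_j$ satisfies
\[
x_{t+j}\in N_j^+(w)\setminus K_j(v),\qquad x_{t+j-1}\notin N_{j-1}^+(L_j(w)).
\]
By \cref{lem:sample}(ii), this has probability at most $2|T_j|/\lambda_j\le2/\mu^3$ for each $j$. So the bound~\eqref{eq:atypical} holds again.

Fix a pattern $\omega$ with $\nu_t=h$. Every candidate in $V_{t-1}\times V_t$ for which $\omega$ is frequent has at least $k^{q-1}/(4\mu)$ typical extensions with pattern $\omega$. To count these extensions for all pairs together, put $s:=\sigma(t)$ and $m:=\rho(s)\ge t$. We choose the vertices in the following order.
\begin{itemize}
\item There are $nk^{t-1}$ choices of the walk $(x_0,\dots,x_{t-1})$.
\item There are at most $\ell^{O(1)}k^{m-s}$ choices of $x_m$. For $s\ge1$ this holds because $x_m\in K_{m-s}(x_s)$. For $s=0$ it holds because $m=q$.
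\item There are $k^{q-m}$ choices of $(x_{m+1},\dots,x_q)$. The sets $U_j$ are now determined.
\item For $i=m-1,\dots,t$, there are at most $k$ choices of $x_i\in N_1^-(x_{i+1})$. If $i\ge\rho(t)$, then~\eqref{eq:typical} and~\eqref{eq:unique} leave only $\ell^{O(1)}$ choices.
\end{itemize}
The total is at most $\ell^{O(1)}nk^{(t-1)+(q-s)+(\rho(t)-t)}=\ell^{O(1)}k^{2q+h}$. Dividing by $k^{q-1}/(4\mu)$ and summing over $t$ and $\omega$ gives~\eqref{eq:size}.
\end{proof}

\begin{theorem}[Number of factorizations with differing factors]\label{thm:banyan}
For every fixed $q\ge2$, the number of solutions of~\eqref{eq:factor} in $k$-regular binary matrices satisfies
\[
\log F(k,q)=\binom q2k^{q+1}\log k+O(k^{q+1}\log\log k).
\]
\end{theorem}
\begin{proof}
The lower bound is~\eqref{eq:delta}. In a layered graph, take a uniform $q$-walk with edges $e_1,\dots,e_q$. Conditioned on $e_t$, it is a uniform extension of $e_t$. By~\eqref{eq:freq}, with probability $1-O(1/\mu)$ its pattern is frequent for all its edges. In that event, $\sum_th(e_t)\le\binom q2$ by~\eqref{eq:tournament}. Each $e_t$ is uniform among the $k^{q+1}$ edges from $V_{t-1}$ to $V_t$, so taking expectations gives
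\[
\sum_{e\in E}h(e)\le\Big(\binom q2+O(1/\mu)\Big)k^{q+1}.
\]
\Cref{lem:count,lem:layersize} complete the proof.
\end{proof}

\section{Application in decentralized averaging}\label{sec:app}
In one round of decentralized averaging, the vector of the agents' values is multiplied by a doubly stochastic mixing matrix. A sequence of rounds returns the exact average for every input when the product of its matrices is $J$. Following~\cite{jiang}, we measure the cost of a round by $d_{\max}(W)$, the largest number of nonzeros in a row of its matrix $W$. If $d_{\max}\le k$ in each of $q$ rounds, an agent hears from at most $k^q$ agents. The next observation shows that at this limit the weights are forced.

\begin{proposition}\label{prop:optimal}
Let $W^{(1)},\dots,W^{(q)}$ be doubly stochastic matrices of order $n=k^q$ with $d_{\max}(W^{(t)})\le k$ and $W^{(1)}\cdots W^{(q)}=J$. Then every $kW^{(t)}$ is a $k$-regular binary matrix.
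\end{proposition}
\begin{proof}
Let $X_0,\dots,X_q$ be the Markov chain with uniform $X_0$ and these transition matrices. Every $X_t$ is uniform. With $H$ denoting Shannon entropy,
\[
q\log k=H(X_q\mid X_0)\le\sum_{t=1}^qH(X_t\mid X_{t-1})\le q\log k.
\]
Equality forces each row of each factor to be uniform on exactly $k$ entries. The column sums of $kW^{(t)}$ equal $k$ by double stochasticity.
\end{proof}

Thus $R(k,q)$ and $F(k,q)$ count all the optimal static and time-varying mixing schemes on $k^q$ agents. Relabeling the vertices, even separately in each layer, accounts for a factor of at most $(n!)^{q+1}=\exp(O(k^q\log k))$. Both theorems therefore hold for isomorphism classes as well. In particular, the relabeled hyper-cuboids form a vanishing fraction of the optimal time-varying schemes.

The choices of $A^{(1)}$ in a delta network give $D\ge(k^{q-1}/e)^{k^{q+1}}$, while $D\le\binom nk^n\le(ek^{q-1})^{k^{q+1}}$. Together with the two theorems, this proves~\eqref{eq:D}.

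The count also shows that the best studied static topologies are unrepresentative. The de Bruijn matrix has rank $n/k$. A $g$-circulant matrix is one in which each row is the preceding row shifted cyclically by $g$ places.

\begin{corollary}
Fix $q\ge2$ and $0<\alpha<1/(2q+2)$. As $k\to\infty$, all but a vanishing fraction of the binary $q$th roots of $\Jtilde$ have rank greater than $\alpha n$ and are not permutation similar to a $g$-circulant matrix for any $g$.
\end{corollary}
\begin{proof}
A matrix of rank $r$ is determined by $r$ rows and $r$ columns that meet in a nonsingular submatrix. The number of $k$-regular binary matrices of rank at most $\alpha n$ is therefore at most
\[
4^n\binom nk^{2\alpha n}\le\exp\big(2\alpha(q-1)k^{q+1}\log k+O(k^{q+1})\big).
\]
At most $n2^nn!$ binary matrices are permutation similar to a $g$-circulant. By \cref{thm:twist}, both numbers are $o(R(k,q))$.
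\end{proof}

\section{Conclusion}\label{sec:conclusion}
For every fixed number $q$ of factors, we have found the leading term of the logarithm of the number of sparsest factorizations of the all-ones matrix of order $k^q$. Its coefficient is $\frac{q-1}{q+1}$ for identical factors and $\binom q2$ for differing factors. Twisted de Bruijn matrices and delta networks attain the two exponents, and no other construction can exceed them.

The results do not determine the second-order terms, and they do not say that a typical solution belongs to one of these families. The upper bounds also require $k$ to be large in terms of $q$. The regime in which $k$ is fixed and $q\to\infty$, which contains the one-peer topologies, remains open.

\end{document}
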